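# Attainable Hessians and Sharp Conditioning Limits for Intensity-Based Homography Observers on SL(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

The local behaviour of the intensity-based homography observer of Bouazza, van Goor, Mahony and Hamel is governed by an $8\times8$ Hessian computed from the reference image. This paper determines which matrices arise in this way. On every open image domain, the Hessians of non-degenerate images fill exactly the interior of an explicit convex cone of dimension 27. With respect to the Frobenius metric used by the observer, their condition number is at least $5/3$. Equality is possible in a circular field of view exactly when it is wider than $2\arctan2\approx126.9^\circ$. The infimum of the condition number over all images is found in closed form for every circular field of view, for both the scalar gain and the symmetric/skew dual gain. For the scalar gain it is also found for centred rectangular frames whose diagonal field of view is at most $90^\circ$. On any non-degenerate image, the dual gain improves the condition number by at most a factor of three.

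## 1 Introduction

Direct methods estimate camera motion by comparing pixel intensities, so their performance depends on the texture of the scene. For a planar scene the unknown is a homography, and the dependence is summarised by the Hessian of the photometric cost at the true alignment. Its kernel describes the unobservable motions, and the spread of its eigenvalues limits the speed of gradient descent.

This matrix has a long history in image registration (Lucas and Kanade, 1981; Baker and Matthews, 2004). Shi and Tomasi (1994) select windows for tracking by the eigenvalues of its $2\times2$ translational version. Hartley (1997) showed the importance of coordinate normalisation for conditioning, and Baker et al. (2006) compared homography parameterisations experimentally. For point features, Acuna and Willert (2018) searched numerically for well-conditioned configurations. In statistics, information matrices are optimised over a convex hull of rank-one matrices (Pukelsheim, 1993), with the condition number as one possible criterion (Ye and Zhou, 2013). We borrow this convex viewpoint.

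Nonlinear observers on $\mathbf{SL}(3)$ were first designed for measured homographies and image features (Mahony et al., 2012; Hua et al., 2020). Bouazza et al. (2023, 2026) use raw intensities instead. The 2026 paper proves local exponential convergence when the Hessian is positive definite, and compares three gains: a scalar, the inverse Hessian, and a dual gain that weights symmetric and skew-symmetric corrections separately.

In that analysis the reference image is given. A landing pad or calibration target, however, can be designed. *Which Hessians can a picture have, and can a well-chosen picture make a simple gain as good as the inverse Hessian?* We know of no earlier characterisation of these matrices, or of sharp bounds over all images. Using the Frobenius metric in calibrated coordinates, as the observer does, we prove the following.

1. On any open domain, the Hessians of non-degenerate images are exactly the interior points of a 27-dimensional convex cone (Theorem 1).
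2. Their condition number is at least $5/3$, so a scalar gain is never an inverse Hessian. A dual gain can be one only if its skew and symmetric weights are in the ratio $3:5$ (Theorem 2). It never improves the condition number by more than a factor of three (Proposition 2).
3. For every circular field of view, we compute the infimum of the condition number over all images, for both gains (Theorem 3).
4. For centred rectangular frames, we compute the scalar-gain infimum when the diagonal field of view is at most $90^\circ$. We also determine all centred rectangles on which $5/3$ is attained (Theorem 4).

Section 2 recalls the observer and sets up the algebra. Section 3 characterises the Hessians, and Section 4 derives the limits on conditioning. Section 5 evaluates them for typical cameras, and Section 6 lists what remains open.

## 2 Preliminary material

### 2.1 Notation

The algebra $\mathfrak{sl}(3)$ of traceless real $3\times3$ matrices carries the Frobenius inner product. The orthogonal projections onto its symmetric and skew-symmetric subspaces are $\mathbb P_s$ and $\mathbb P_a$, of ranks 5 and 3. Fix an orthonormal basis $B_1,\dots,B_8$ adapted to this splitting. Quadratic forms $Q(\Delta)$ on $\mathfrak{sl}(3)$ are identified with self-adjoint operators and with symmetric matrices $(Q_{jk})$. The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$.

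For an operator with positive eigenvalues, $\kappa$ denotes the largest divided by the smallest.

### 2.2 The intensity-based observer

Throughout, $\mathcal X\subseteq\mathbb S^2$ is non-empty and open. An *image* is a function $\mathring I\in W^{2,2}(\mathcal X)$ with values in $[0,1]$. For the kinematics $\dot H=HU$, the observer of Bouazza et al. (2026) is
$$\dot{\hat H}=\hat HU+\Delta\hat H,\qquad \Delta=K\int_{\mathcal X}(I^e-\mathring I)\,\nabla I^e\,x^\top dV,$$
where $I^e$ is the current image warped by the estimate and $K$ is a positive definite gain. The Hessian of the photometric cost is
$$Q_{\mathring I}(\Delta)=\int_{\mathcal X}\big(\nabla\mathring I(x)^\top\Delta x\big)^2dV. \tag{1}$$
The image is *non-degenerate* if $Q_{\mathring I}$ is positive definite. A *dual gain* has the form $K=k_s\mathbb P_s+k_a\mathbb P_a$ with $k_s,k_a>0$. It is *scalar* if $k_s=k_a$.

The linearised error obeys $\dot\varepsilon=-KQ_{\mathring I}\varepsilon$. Scaling $K$ only rescales time, so the quantity of interest is $\kappa=\kappa(KQ_{\mathring I})$. Under Euler integration with the best constant step $h$, the spectral radius of $I_8-hKQ_{\mathring I}$ is
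$$\varrho=\frac{\kappa-1}{\kappa+1}. \tag{2}$$
With infima taken over non-degenerate images, define
$$\kappa_{\rm sc}(\mathcal X)=\inf_{\mathring I}\kappa(Q_{\mathring I}),\qquad \kappa_{\rm du}(\mathcal X)=\inf_{\mathring I,\,k_s,\,k_a}\kappa(KQ_{\mathring I}).$$

### 2.3 Contact elements and biquadratic forms

A *contact element* is a pair $(x,\xi)\in\mathbb R^3\times\mathbb R^3$ with $x\ne0$ and $\xi^\top x=0$. It lies *over* the point $x/|x|$ and defines the form
$$q_{x,\xi}(\Delta)=(\xi^\top\Delta x)^2=\langle\xi x^\top,\Delta\rangle^2.$$

**Definition 1.** The cone $\mathcal K(\mathcal X)$ consists of the finite sums of forms $q_{x,\xi}$ with $(x,\xi)$ over the closure of $\mathcal X$.

The generators with $|x|=|\xi|=1$ form a compact set of matrices of trace one. Hence $\mathcal K(\mathcal X)$ is a closed convex cone, and it contains every Hessian (1). An orthogonal matrix $R$ acts on forms by conjugation of $\Delta$, sending $q_{x,\xi}$ to $q_{Rx,R\xi}$. This action fixes every dual gain.

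For a contact element, the numbers $n_i=\xi_ix_i$ sum to zero. Expanding the right-hand side therefore gives
$$q_{x,\xi}\big(\operatorname{diag}(d_1,d_2,d_3)\big)=-\sum_{i<j}(d_i-d_j)^2n_in_j. \tag{3}$$

Let $\mathcal R=\mathbb R[x,\xi]/(\xi^\top x)$, and let $\mathcal R_{i,j}$ be its part of degree $i$ in $x$ and degree $j$ in $\xi$. This ring is a domain, and
$$\mathcal R[x_3^{-1}]=\mathbb R[x_1,x_2,x_3^{\pm1},\xi_1,\xi_2].$$
In particular, an element that vanishes on all contact elements over $\mathcal X$ is zero.

By Nagata's criterion, a Noetherian domain has unique factorisation if its localisation at the powers of a prime element does (Matsumura, 1986, Theorem 20.2). Here $x_3$ is prime because $\xi_1x_1+\xi_2x_2$ is irreducible, so $\mathcal R$ has unique factorisation. As in any bigraded domain, divisors of non-zero bihomogeneous elements are bihomogeneous. Finally, $\Delta\mapsto\xi^\top\Delta x$ is an isomorphism from $\mathfrak{sl}(3)$ to $\mathcal R_{1,1}$.

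## 3 Characterisation of attainable Hessians

### 3.1 Linear constraints

A symmetric $8\times8$ matrix has 36 free entries. A Hessian satisfies nine linear identities, whatever the image.

**Lemma 1.** *The linear span of $\mathcal K(\mathcal X)$ is the 27-dimensional space*
$$\mathcal V=\Big\{Q=Q^\top:\ \sum_{j,k}Q_{jk}B_jB_k=0\Big\}. \tag{4}$$
*Every $Q\in\mathcal V$ satisfies*
$$\operatorname{tr}(\mathbb P_sQ)=\operatorname{tr}(\mathbb P_aQ). \tag{5}$$

*Proof.* For $Q=\langle N,\cdot\rangle^2$ with $N\in\mathfrak{sl}(3)$, the sum in (4) is $N^2$. Since $(\xi x^\top)^2=0$, we have $\mathcal K(\mathcal X)\subset\mathcal V$. For distinct $i,j,k$,
$$(e_ie_k^\top+e_ke_j^\top)^2=e_ie_j^\top,\qquad (e_ie_j^\top+e_je_i^\top)^2=e_ie_i^\top+e_je_j^\top.$$
These matrices span $\mathbb R^{3\times3}$, so $\dim\mathcal V=36-9$.

A linear functional $L$ on symmetric matrices defines an element $p_L(x,\xi)=L(q_{x,\xi})$ of $\mathcal R_{2,2}$. The map $L\mapsto p_L$ is onto, because every biquadratic form is quadratic in the entries of $\xi x^\top$. Its kernel is the annihilator of $\mathcal K(\mathcal X)$. The span of $\mathcal K(\mathcal X)$ thus has dimension $\dim\mathcal R_{2,2}=6\cdot6-3\cdot3=27$.

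Taking the trace in (4) gives (5), since $\operatorname{tr}(B_jB_k)=\pm\delta_{jk}$, with the plus sign on the symmetric subspace. ∎

### 3.2 Generation of images with a prescribed Hessian

An image supplies contact elements over a set of positive area. The next lemma shows that this keeps non-degenerate Hessians off the boundary of the cone.

**Lemma 2.** *Let $p\in\mathcal R_{2,2}$ be non-zero, and non-negative on the contact elements over $\mathcal X$. Then there is a non-zero $\Delta\in\mathfrak{sl}(3)$ such that, for almost every $x\in\mathcal X$ and every $\xi\perp x$,*
$$p(x,\xi)=0\quad\Longrightarrow\quad\xi^\top\Delta x=0.$$

*Proof.* Substituting $x_3\xi_3=-x_1\xi_1-x_2\xi_2$ gives
$$x_3^2\,p=a_{11}\xi_1^2+2a_{12}\xi_1\xi_2+a_{22}\xi_2^2,$$
where the $a_{ij}$ are quartic forms in $x$. This binary form is positive semidefinite for $x\in\mathcal X$ with $x_3\ne0$. If its determinant is not the zero polynomial, it is positive definite for almost every $x\in\mathcal X$. Then $p=0$ forces $\xi=0$, and any $\Delta$ will do.

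Otherwise $a_{11}a_{22}=a_{12}^2$. Since $p\ne0$, we may assume $a_{11}\ne0$, and then
$$a_{11}x_3^2\,p=(a_{11}\xi_1+a_{12}\xi_2)^2\quad\text{in }\mathcal R.$$
The element $a_{11}\xi_1+a_{12}\xi_2$ has a prime factor $\ell$ of degree one in $\xi$. This factor cannot divide $a_{11}x_3^2$. Hence $p=a(x)\ell^2$ for a non-zero form $a$, and $\ell$ has degree at most one in $x$.

Either $\ell$ or $x_1\ell$ is therefore a non-zero element $\xi^\top\Delta x$ of $\mathcal R_{1,1}$. The implication holds wherever $a(x)\ne0$. ∎

**Theorem 1.** *Consider a non-empty open set $\mathcal X\subseteq\mathbb S^2$ and a symmetric $8\times8$ matrix $Q$. The following are equivalent.*

*(a) $Q$ is the Hessian of a non-degenerate image on $\mathcal X$.*

*(b) $Q$ lies in the interior of $\mathcal K(\mathcal X)$ relative to $\mathcal V$.*

*When they hold, the image can be chosen smooth, constant outside a compact subset of $\mathcal X$, and uniformly as close to $1/2$ as desired.*

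*Proof.* Suppose that $Q=Q_{\mathring I}$ lies on the boundary of the cone. Some functional $L$, non-zero on $\mathcal V$ and non-negative on the cone, then satisfies
$$0=L(Q)=\int_{\mathcal X}p_L(x,\nabla\mathring I)\,dV.$$
The integrand vanishes almost everywhere. Lemma 2 gives $\Delta\ne0$ with $Q(\Delta)=0$, so the image is degenerate. Thus (a) implies (b).

Now assume (b). For $\Delta\ne0$, evaluation at $\Delta$ is a functional that is non-negative and not identically zero on the cone. It is therefore positive at $Q$, so $Q$ is positive definite.

Decompose the vertices of a small simplex around $Q$ into generators. This gives finitely many $q_i=q_{x_i,\xi_i}$, with $|x_i|=|\xi_i|=1$, whose conic hull has $Q$ in its interior. Equivalently, $\min_iL(q_i)<0$ for every unit functional $L$ on $\mathcal V$ with $L(Q)\le0$. By compactness, this property survives small perturbations of the $q_i$ within $\mathcal V$. We may thus take the points $x_i$ distinct and inside $\mathcal X$.

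Choose non-zero smooth cut-offs $0\le\chi_i\le1$ with disjoint compact supports in $\mathcal X$ near the $x_i$, and set
$$w_i(x)=\omega^{-1/2}\chi_i(x)\sin(\omega\,\xi_i^\top x).$$
With $\pi_x=I_3-xx^\top$,
$$\nabla w_i=\omega^{1/2}\chi_i\cos(\omega\,\xi_i^\top x)\,\pi_x\xi_i+O(\omega^{-1/2}).$$
The Riemann–Lebesgue lemma gives
$$\omega^{-1}Q_{w_i}\longrightarrow\tfrac12\int\chi_i^2\,q_{x,\pi_x\xi_i}\,dV\qquad(\omega\to\infty).$$

Take the supports small and then $\omega$ large. Then $Q_{w_i}/\operatorname{tr}Q_{w_i}$ is as close to $q_i$ as required, and $\operatorname{tr}Q_{w_i}\ge\operatorname{tr}Q$. Consequently $Q=\sum t_iQ_{w_i}$ with $t_i\ge0$, and comparing traces gives $t_i\le1$. Since the supports are disjoint,
$$\mathring I=\tfrac12+\sum_i\sqrt{t_i}\,w_i$$
has Hessian exactly $Q$. It satisfies $|\mathring I-\frac12|\le\omega^{-1/2}$. ∎

Two consequences are used below. First, the infima defining $\kappa_{\rm sc}$ and $\kappa_{\rm du}$ may be taken over all positive definite elements of $\mathcal K(\mathcal X)$. Second, attainability can be tested within a symmetry class.

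**Lemma 3.** *Let a compact subgroup of $\mathbf O(3)$ preserve $\mathcal X$ and fix $Q\in\mathcal V$. If all invariant elements of $\mathcal V$ near $Q$ belong to $\mathcal K(\mathcal X)$, then $Q$ is the Hessian of a non-degenerate image.*

*Proof.* The group average $Q_1$ of an interior point is interior. Hence so is $Q=(Q-\epsilon Q_1)+\epsilon Q_1$, for small $\epsilon>0$. ∎

**Remark 1.** The oscillating functions $w_i$ are the classical test functions for the Legendre–Hadamard condition. The dual of $\mathcal K(\mathbb S^2)$ is the cone of biquadratic forms of *cross-positive maps*, studied by Kuzma et al. (2015) and Klep et al. (2024). The latter also use a reduction to $2\times2$ polynomial matrices, as in the first step of Lemma 2. These works exhibit such forms that are not sums of squares in $\mathcal R$. By duality, positive definiteness and (4) do not suffice for attainability, even on the whole sphere.

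## 4 Conditioning limits of the gradient observer

### 4.1 Limits valid on every domain

Define
$$Q_\star=3\,\mathbb P_s+5\,\mathbb P_a.$$

**Theorem 2.** *Consider a positive definite $Q\in\mathcal V$, such as the Hessian of a non-degenerate image.*

*(a) One has $\kappa(Q)\ge5/3$, with equality if and only if $Q$ is a multiple of $Q_\star$.*

*(b) A dual gain gives $\kappa(KQ)=1$ if and only if $Q$ is a multiple of $Q_\star$ and $k_a/k_s=3/5$.*

*On $\mathcal X=\mathbb S^2$, the Hessian of every non-constant image invariant under the icosahedral rotation group is a positive multiple of $Q_\star$.*

*Proof.* Let $\lambda\le\Lambda$ be the extreme eigenvalues of $Q$. By (5),
$$5\lambda\le\operatorname{tr}(\mathbb P_sQ)=\operatorname{tr}(\mathbb P_aQ)\le3\Lambda.$$
Equality throughout makes each symmetric $B_j$ an eigenvector for $\lambda$ and each skew $B_j$ an eigenvector for $\Lambda$. This proves (a).

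If $Q$ is a multiple of $K^{-1}$, then (5) reads $5/k_s=3/k_a$. This proves (b), the converse being immediate.

The symmetric and skew subspaces are irreducible representations of the icosahedral group, of different dimensions. An invariant self-adjoint operator is therefore scalar on each, and (5) fixes the ratio. ∎

The bound $5/3$ does not require a quadratic loss or brightness constancy.

**Proposition 1.** *Consider a cost $\mathcal C(E)=\int\phi(x,E^{-1}x)\,d\mu(x)$ on $\mathbf{SL}(3)$, where $\mu$ is a finite measure on $\mathbb S^2$. Assume that $\phi(x,y)$ is measurable in $x$, and is $C^2$ and positively homogeneous of degree zero in $y\neq0$. Assume also that $\phi$ and its first two $y$-derivatives are bounded on $\mathbb S^2\times\mathbb S^2$. Then, at every critical point $E_0$, the Hessian of $\Delta\mapsto\mathcal C(e^\Delta E_0)$ belongs to $\mathcal V$. If it is positive definite, its condition number is at least $5/3$.*

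*Proof.* Absorbing $E_0^{-1}$ into $\phi$, assume $E_0=I_3$. The function $F(A)=\int\phi(x,Ax)\,d\mu$ is invariant under positive scaling of $A$. Its full gradient at $I_3$, namely $\int\nabla_y\phi\,x^\top d\mu$, therefore vanishes.

The Hessian in question is then the restriction to $\mathfrak{sl}(3)$ of
$$\int(\Delta x)^\top S(x)\,\Delta x\,d\mu,\qquad S(x)=\nabla_y^2\phi(x,x).$$
Euler's identity gives $Sx=-\nabla_y\phi$, so $\int Sxx^\top d\mu=0$. In particular, $I_3$ lies in the kernel of this form on $\mathbb R^{3\times3}$. The sum in (4) can thus be computed in the orthonormal basis $e_ie_j^\top$, where it equals
$$\int\sum_{i,j,k,l}S_{ik}x_jx_l\,e_ie_j^\top e_ke_l^\top\,d\mu=\int Sxx^\top d\mu=0.\qquad∎$$

**Remark 2.** The underlying fact is that functions of $Ax$ satisfy ultrahyperbolic equations in $A$, of the kind studied by John (1938). The balance (5) also has a classical counterpart in homogeneous incompressible turbulence, where the mean squares of strain and rotation agree (see Betchov, 1956).

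The next result compares the scalar and dual gains on a fixed image.

**Proposition 2.** *For every non-degenerate image and every dual gain, $\kappa(KQ_{\mathring I})\ge\frac13\kappa(Q_{\mathring I})$.*

*Proof.* Let $\lambda\le\Lambda$ be the extreme eigenvalues of $Q=Q_{\mathring I}$. Let $\Lambda_s$ and $\Lambda_a$ be its maxima on unit symmetric and unit skew matrices. The Cauchy–Schwarz inequality gives $\Lambda\le\Lambda_s+\Lambda_a$.

After a rotation, any unit skew matrix is $(e_1e_2^\top-e_2e_1^\top)/\sqrt2$. Integrating
$$(\xi_1x_2-\xi_2x_1)^2\le(\xi_1^2+\xi_2^2)(x_1^2+x_2^2)=(\xi_1x_1-\xi_2x_2)^2+(\xi_1x_2+\xi_2x_1)^2$$
with $\xi=\nabla\mathring I$ gives $\Lambda_a\le2\Lambda_s$.

After a rotation, any unit symmetric traceless matrix is diagonal, with $\sum_{i<j}(d_i-d_j)^2=3$. Inserting $-n_in_j\le\frac14(\xi_ix_j-\xi_jx_i)^2$ into (3) and integrating gives $\Lambda_s\le\frac32\Lambda_a$.

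Hence $\Lambda\le3\min(\Lambda_s,\Lambda_a)$. Put $\bar k=\max(k_s,k_a)$. The extreme eigenvalues of $KQ$ are the extrema of $Q(\Delta)/\langle\Delta,K^{-1}\Delta\rangle$. The largest is at least $\bar k\Lambda/3$, and the smallest is at most $\bar k\lambda$. ∎

### 4.2 Circular fields of view

A bounded open set $D\subset\mathbb R^2$ in the calibrated image plane defines the domain of directions of $(y,1)$, $y\in D$. After a rescaling that preserves $q_{x,\xi}$, its contact elements are
$$x=(y,1),\qquad\xi=(\eta,-\eta^\top y),\qquad\eta\in\mathbb R^2.$$
Introduce the translation, perspective, zoom and roll generators
$$T_i=e_ie_3^\top,\qquad P_i=e_3e_i^\top,\qquad Z=\tfrac1{\sqrt6}\operatorname{diag}(1,1,-2),\qquad J=\tfrac1{\sqrt2}(e_1e_2^\top-e_2e_1^\top),$$
where $i=1,2$. Their orthogonal complement is the plane of symmetric shears. One has
$$\xi^\top T_ix=\eta_i,\qquad\xi^\top P_ix=-(\eta^\top y)\,y_i,\qquad(\xi^\top Zx)^2=\tfrac32(\eta^\top y)^2. \tag{6}$$

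Let $\mathcal X_\theta$ be the open cap of half-angle $\theta<\pi/2$ about $e_3$. It corresponds to the disc $|y|^2<\tau$, where $\tau=\tan^2\theta$. Denote by $Q[g,b,c,f]$ the block-diagonal operator that equals
$$M=\begin{pmatrix}g&-b\\-b&c\end{pmatrix}$$
on each plane $(T_i,P_i)$, and has eigenvalues $3b$ on $Z$, $f$ on $J$, and $(b+f)/2$ on the shears. In particular, $Q_\star=Q[4,1,4,5]$.

**Lemma 4.** *Every element of $\mathcal V$ invariant under the group $\mathbf O(2)$ fixing $e_3$ has the form $Q[g,b,c,f]$. If it lies in $\mathcal K(\mathcal X_\theta)$, then $c\le\tau b$. Conversely, $Q[g,b,c,f]\in\mathcal K(\mathcal X_\theta)$ whenever*
$$0<c\le\tau b,\qquad f\ge0,\qquad g\ge b^2/c+f/\tau. \tag{7}$$

*Proof.* The group acts on $Z$, $J$ and the shears by inequivalent irreducible representations. The $T_i$ and the $P_i$ span two copies of its standard representation. By Schur's lemma and (6), the average of $q_{x,\xi}$ is $Q[g,b,c,f]$ with
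$$2(g,b,c,f)=\big(|\eta|^2,\ (\eta^\top y)^2,\ |y|^2(\eta^\top y)^2,\ (\eta_1y_2-\eta_2y_1)^2\big).$$
Here the trace on the shears is $|\eta|^2|y|^2/2=b+f$. The first two claims follow by linearity.

For the converse, a radial $\eta$ at $|y|^2=c/b$ supplies $(b^2/c,b,c,0)$. A tangential $\eta$ at $|y|^2=\tau$ supplies $(f/\tau,0,0,f)$. An element at $y=0$ supplies the rest of $g$. ∎

Normalise $b=1$, $k_s=1$ and $k_a=k$, and put $z=(g+c)/2+1$. In the basis $(T_i\pm P_i)/\sqrt2$, the gain is $\operatorname{diag}(1,k)$ and $M$ has diagonal entries $z-2$ and $z$. Thus
$$\operatorname{tr}(KM)=(1+k)z-2,\qquad\det M=gc-1=2cz-(1+c)^2. \tag{8}$$
The next lemma shows that roll and shear impose no further constraint.

**Lemma 5.** *Suppose that $M$ is positive definite with $b=1$ and $c=\tau$, and that the eigenvalues of $KM$ satisfy $\lambda\le3\le\Lambda$. Set $f=\min(z,\det M)$. Then $Q=Q[g,1,\tau,f]$ belongs to $\mathcal K(\mathcal X_\theta)$, and $\kappa(KQ)=\Lambda/\lambda$.*

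*Proof.* Condition (7) holds because $g=(1+\det M)/\tau$. It remains to place $kf$ and $(1+f)/2$ in $[\lambda,\Lambda]$. This interval contains the diagonal entries $z-2$ and $kz$ of $K^{1/2}MK^{1/2}$.

If $f=z$, we are done, since $(1+z)/2$ is the mean of $3$ and $z-2$. If $f=\det M<z$, the upper bounds persist, and $kf=\lambda\Lambda\ge\lambda$. Moreover $k\le\Lambda/z\le\Lambda/\lambda$, so $(1+f)/2\ge\sqrt f\ge\lambda$. ∎

**Theorem 3.** *Consider the cap $\mathcal X_\theta$, with $0<\theta<\pi/2$ and $\tau=\tan^2\theta$. Let $\tau_{\rm sc}\approx3.769$ be the real root of $\tau^3-6\tau^2+10\tau-6$, and let $\tau_{\rm du}\approx0.390$ be the real root of $\tau^3-2\tau^2+16\tau-6$. Then*
$$\kappa_{\rm sc}(\mathcal X_\theta)=\begin{cases}\dfrac{\sqrt{1+\tau^2}+1}{\sqrt{1+\tau^2}-1},&\tau\le\tau_{\rm sc},\\[3mm]\dfrac13\Big(\tau+\dfrac1{\tau-3}\Big),&\tau_{\rm sc}\le\tau\le4,\\[3mm]5/3,&\tau\ge4,\end{cases}$$
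*and*
$$\kappa_{\rm du}(\mathcal X_\theta)=\begin{cases}\dfrac{1+\sqrt{1-\tau^2}}{1-\sqrt{1-\tau^2}},&\tau\le\tau_{\rm du},\\[3mm]\Big(\dfrac{3+\sqrt{6\tau}}{\tau-1+\sqrt{6\tau}}\Big)^2,&\tau_{\rm du}\le\tau\le4,\\[3mm]1,&\tau\ge4.\end{cases}$$
*The values $5/3$ and $1$ are attained by an image if and only if $\tan\theta>2$. They are also attained on every cap with $\theta\ge\pi/2$.*

*Proof.* **The threshold.** If $\tau>4$, then $Q_\star=Q[4,1,4,5]$ satisfies (7) strictly, so it is a Hessian by Lemma 3. Extending the image of Theorem 1 by a constant covers all larger caps.

Conversely, the average of the Hessian of a non-degenerate image satisfies $c<\tau b$, because $|y|^2<\tau$ throughout the cap. A multiple of $Q_\star$ therefore requires $\tau>4$. By Theorem 2, it remains only to compute the infima for $\tau\le4$.

Averaging over $\mathbf O(2)$ preserves inequalities $\lambda K^{-1}\preceq Q\preceq\Lambda K^{-1}$. For the lower bounds we may thus take $Q=Q[g,1,c,f]$ with $c\le\tau$, and $k_s=1$. Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of $KQ$. The zoom direction gives $\lambda\le3\le\Lambda$.

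**Scalar gain.** The matrix $(M-\lambda I_2)(\Lambda I_2-M)$ is positive semidefinite. Its last diagonal entry gives $(c-\lambda)(\Lambda-c)\ge1$. With $w=c-\lambda\in(0,\tau)$, it follows that
$$\frac\Lambda\lambda\ge1+\frac{w+1/w}{\min(3,\tau-w)}.$$
The right-hand side decreases for $w<\tau-3$. For $w>\tau-3$, its derivative has the sign of $\tau w^2+2w-\tau$. Its minimum is therefore at
$$\bar w=\max(w_0,\tau-3),\qquad w_0=\frac{\sqrt{1+\tau^2}-1}{\tau},$$
and equals $(\tau+1/\bar w)/(\tau-\bar w)$. This is the stated value, since $w_0\ge\tau-3$ exactly when $\tau\le\tau_{\rm sc}$.

For sharpness, take $c=\tau$ and $g=\tau-\bar w+1/\bar w$. The eigenvalues of $M$ are $\tau-\bar w\in(0,3]$ and $\tau+1/\bar w$. The latter is at least 3: this is clear if $\tau\ge3$, and otherwise it follows from $1/w_0\ge1+1/\tau$. Lemma 5 and Theorem 1 now apply.

**Dual gain.** Let $u^2\le v^2$ be the eigenvalues of $KM$, with $u,v>0$. By (8) and the Cauchy–Schwarz inequality,
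$$uv+1+c=\sqrt{kz}\,\sqrt{\frac{\det M}{z}}+\sqrt z\,\frac{1+c}{\sqrt z}\le\sqrt{2c\,(u^2+v^2+2)}.$$
Squaring gives $(uv+1-c)^2\le2c(v-u)^2$. Put $r=\sqrt{2\tau}$. Since $c\le\tau$, we obtain $uv+1\le\tau+r(v-u)$, that is,
$$(r-u)(r+v)\ge1+\tau. \tag{9}$$
This remains true when $u$ is lowered to $\sqrt\lambda$ and $v$ is raised to $\sqrt\Lambda\ge\sqrt3$. Hence
$$\sqrt{\lambda/\Lambda}\le\max_{v\ge\sqrt3}\psi(v),\qquad\psi(v)=\frac{rv+\tau-1}{v(v+r)}.$$

The derivative of $\psi$ has the sign of $(1-\tau)(2v+r)-rv^2$. For $\tau\ge1$ it is negative. For $\tau<1$, the function increases and then decreases, with its maximum at
$$v_0=\frac{1-\tau+\sqrt{1-\tau^2}}{r},\qquad\psi(v_0)=\frac{\tau}{1+\sqrt{1-\tau^2}}.$$
The number $v_0$ decreases with $\tau$ and equals $\sqrt3$ at $\tau_{\rm du}$. The constrained maximiser is thus $v_0$ for $\tau\le\tau_{\rm du}$, and $\sqrt3$ otherwise. This gives the stated lower bounds.

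For sharpness, let $v$ be this maximiser and put $u=v\psi(v)>0$, so that (9) is an equality. We have $u\le\sqrt3$, because $u<r<\sqrt2$ in the first case and $\psi(\sqrt3)\le1$ in the second. Choose
$$c=\tau,\qquad g=\frac{1+(1+\tau)uv}{\tau},\qquad k=\frac{uv}{1+\tau}. \tag{10}$$
By (8) and equality in (9),
$$\det(KM)=u^2v^2,\qquad\operatorname{tr}(KM)=\frac{(uv+1+\tau)^2}{2\tau}-2=u^2+v^2.$$
Lemma 5 and Theorem 1 complete the proof. ∎

### 4.3 Rectangular frames

We first give a scalar-gain bound that holds for a frame of any shape. Below, a sum without indices runs over the contact elements that make up $Q$. For an image it is an integral.

**Lemma 6.** *Let $Q$ be a positive definite element of the cone of a bounded frame $D$. Let $\varrho$ correspond to $\kappa(Q)$ by (2), and define*
$$\Sigma=\frac{\sum(\eta^\top y)^2\,yy^\top}{\sum(\eta^\top y)^2}\in\operatorname{conv}\{yy^\top:y\in\overline D\}.$$
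*Then*
$$\varrho^2\ge1-\frac{4\det\Sigma}{1+(\operatorname{tr}\Sigma)^2}.$$

*Proof.* Scale $Q$ so that $I_8-Q$ has operator norm $\varrho$, and rotate about $e_3$ so that $\Sigma=\operatorname{diag}(X_1,X_2)$. Put $b_i=-\langle T_i,QP_i\rangle$ and $c_i=Q(P_i)>0$. By (6),
$$b_1+b_2=\sum(\eta^\top y)^2>0,\qquad c_i=X_i(b_1+b_2).$$
The vector $a_i=(1-c_i,b_i)$ consists of two coordinates of $(I_8-Q)P_i$, so $|a_i|\le\varrho$.

Set $\sigma=X_1+X_2$ and $\delta=X_1-X_2$. The vectors
$$\nu_1=(1-\sigma\delta,\,2X_1),\qquad\nu_2=(1+\sigma\delta,\,2X_2)$$
both have squared length $(1+\sigma^2)(1+\delta^2)$. In the following combination, the terms in $b_1$ and $b_2$ cancel:
$$\sigma(1+\delta^2)=X_2\langle\nu_1,a_1\rangle+X_1\langle\nu_2,a_2\rangle\le\sigma\varrho\sqrt{(1+\sigma^2)(1+\delta^2)}.$$
Thus $\varrho^2\ge(1+\delta^2)/(1+\sigma^2)$, which is the claim. ∎

**Theorem 4.** *Consider the frame $|y_1|<\alpha$, $|y_2|<\beta$.*

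*(a) If $\alpha^2+\beta^2\le1$, then $\kappa_{\rm sc}=(1+\varrho_*)/(1-\varrho_*)$, where*
$$\varrho_*=\sqrt{\frac{1+(\alpha^2-\beta^2)^2}{1+(\alpha^2+\beta^2)^2}}. \tag{11}$$

*(b) For arbitrary $\alpha,\beta>0$, some image has condition number $5/3$ if and only if $\min(\alpha,\beta)>\sqrt2$.*

*Proof.* We first describe the elements of $\mathcal V$ invariant under the sign changes $\operatorname{diag}(\pm1,\pm1,1)$. They are block diagonal on the diagonal matrices and the three planes $(e_ie_j^\top,e_je_i^\top)$, since these four spaces carry distinct characters. Put
$$m_{ij}=\sum\xi_i^2x_j^2,\qquad w_{ij}=-\sum n_in_j=\tfrac12(m_{ii}+m_{jj}-m_{kk}),$$
where $\{i,j,k\}=\{1,2,3\}$ in the second formula. The number $m_{ij}$ is the value of $Q$ on the traceless part of $e_ie_j^\top$, so these definitions extend linearly to $\mathcal V$. By (3), the blocks are
$$\sum_{i<j}w_{ij}(d_i-d_j)^2\qquad\text{and}\qquad\begin{pmatrix}m_{ij}&-w_{ij}\\-w_{ij}&m_{ji}\end{pmatrix}. \tag{12}$$
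An invariant form is therefore determined by the $3\times3$ matrix $m$.

**(a)** In Lemma 6 we have $\Sigma_{11}\le\alpha^2$, $\Sigma_{22}\le\beta^2$ and $\det\Sigma\le\Sigma_{11}\Sigma_{22}$. The function $4st/(1+(s+t)^2)$ is non-decreasing in each variable on $[0,1]^2$. Hence $\varrho\ge\varrho_*$.

For sharpness, put
$$\sigma=\alpha^2+\beta^2,\qquad p=\alpha^2\beta^2,\qquad t=\sigma+\sigma^{-1},\qquad\gamma=p(1+\sigma^{-2}).$$
Then $t\ge2$ and $\gamma\ge2p$. At each corner $y=(\pm\alpha,\pm\beta)$, place two contact elements with
$$\sum\eta\eta^\top=\tfrac14(tI_2-yy^\top).$$
This is possible because the right-hand side is positive definite. The resulting form is invariant, with
$$m=(\sigma^{-1}+\beta^2,\ \sigma^{-1}+\alpha^2,\ 1)^\top(\alpha^2,\ \beta^2,\ 1),\qquad(w_{12},w_{13},w_{23})=\Big(p,\frac{\alpha^2}\sigma,\frac{\beta^2}\sigma\Big).$$
Its blocks (12) have the following traces and determinants.

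| Block | Trace | Determinant |
|---|---|---|
| $(1,3)$ and $(2,3)$ | $t$ | $\gamma$ |
| $(1,2)$ | $1+\alpha^4+\beta^4$ | $\gamma$ |
| diagonal matrices | $2+2p$ | $3\gamma$ |

The first two blocks have as eigenvalues the roots $0<\lambda\le\Lambda$ of $\chi(s)=s^2-ts+\gamma$. The $(1,2)$ block has the same determinant and trace at most $2\le t$, so its eigenvalues lie in $[\lambda,\Lambda]$.

The characteristic polynomial of the last block has its vertex at $1+p<2$, and takes the value $3\gamma-4p>0$ at 2. Each of its roots $s$ thus lies in $(0,2)$ and satisfies
$$\chi(s)=(2+2p-t)s-2\gamma\le2p(s-2)<0.$$
These eigenvalues also lie in $[\lambda,\Lambda]$. Consequently $\varrho^2=1-4\gamma/t^2=\varrho_*^2$, and Theorem 1 gives (a).

**(b)** The form $Q_\star$ has $m_{ii}=2$ and $m_{ij}=4$ for $i\ne j$. A non-degenerate image satisfies $m_{31}<\alpha^2m_{33}$ and $m_{32}<\beta^2m_{33}$. With Theorem 2, this proves necessity.

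Conversely, let $\alpha,\beta>\sqrt2$, and let $m$ be close to the matrix of $Q_\star$. Put $X_j=m_{3j}/m_{33}$ for $j=1,2$, so that both numbers are close to 2. At the four points $(\pm\sqrt{X_1},\pm\sqrt{X_2})$, place contact elements symmetrically so that $(n_1,n_2)$ has total second moment
$$\begin{pmatrix}m_{11}&-w_{12}\\-w_{12}&m_{22}\end{pmatrix}.$$
This matrix is positive definite, since it is close to $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$.

These elements reproduce the diagonal and the third row of $m$. Their contribution to $(m_{12},m_{13})$ is close to $(2,1)$, leaving a remainder close to $(2,3)$. Supply that remainder exactly by elements with $\xi\parallel e_1$ at $y=(0,\pm s)$, where $s^2$ is close to $2/3$. They affect no other entry. Treat $(m_{21},m_{23})$ in the same way.

All the points used lie in the frame. Every invariant form near $Q_\star$ therefore belongs to the cone, and Lemma 3 applies. ∎

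## 5 Numerical values and discussion

The table evaluates the formulas of Theorem 3.

| Field of view $2\theta$ | $\kappa_{\rm sc}$ | $\kappa_{\rm du}$ |
|---|---|---|
| $30^\circ$ | 778.0 | 774.0 |
| $60^\circ$ | 37.97 | 33.97 |
| $90^\circ$ | 5.83 | 4.95 |
| $120^\circ$ | 1.92 | 1.35 |
| at least $2\arctan2$ | $5/3$ | 1 |

Both limits grow like $4\theta^{-4}$ as the field narrows, so the dual gain does little for the best images on a narrow lens. For $\tau\le\tau_{\rm du}$, the gain ratio in (10) simplifies to $k_a/k_s=\cos2\theta$. Beyond $2\theta=2\arctan2$, a suitable image makes the dual gain with $k_a/k_s=3/5$ an exact inverse Hessian.

A $4{:}3$ frame with a horizontal field of $60^\circ$ has $\alpha^2=1/3$ and $\beta^2=3/16$. Formula (11) gives $\varrho_*\approx0.896$ and $\kappa_{\rm sc}\approx18.3$. Whatever the scene and the constant step size, the linearised scalar-gain iteration needs more than 42 steps to reduce a worst-case error a hundredfold.

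The results also cover coordinate normalisation in the manner of Hartley (1997). For invertible $G$,
$$q_{x,\xi}(G^{-1}\Delta G)=q_{Gx,\,G^{-\top}\xi}(\Delta).$$
Using the Frobenius metric in the coordinates $Gx$ thus replaces the cone of the frame by that of the transformed frame. Magnifying the coordinates can remove the field-of-view penalty for the best image. No projective change of coordinates removes the bound $5/3$.

## 6 Conclusions

The Hessians of non-degenerate images form the interior of a 27-dimensional convex cone determined by the image domain. This reduces the design of a reference picture, as far as the linearised observer is concerned, to a finite-dimensional problem. We solved that problem for the condition number on all circular fields of view, and for the scalar gain on centred rectangles with diagonal field of view at most $90^\circ$.

The exact limit for the rectangles not covered by Theorem 4 remains open, as does the best constant in Proposition 2. The images constructed in Theorem 1 use fine oscillations, and we make no claim about their basins of attraction. It would be useful to know how large a basin is compatible with nearly optimal conditioning.
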